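# Sharp Limits on Certifying Exactness of the Capped-ℓ₁ Relaxation in Box-Constrained Sparse Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—The capped-ℓ₁ relaxation of an ℓ₀-regularized problem keeps the global minimizers when its cap is small, and Li, Qin and Bian asked for other conditions that guarantee this. We determine how much an efficiently verifiable condition can gain in the worst case, for regression over the box $[-1,1]^n$. For the least absolute deviation loss it gains nothing. Unless NP = coNP, every such condition accepts no cap above the known Lipschitz bound on some instances where an exponentially larger cap is exact. For least squares with full column rank, let $s$ be the smallest singular value of the matrix, $\kappa$ its largest column norm divided by $s$, and $\lambda$ the regularization parameter. An exact cap within a factor $2\kappa$ of the best one can be computed in polynomial time, while guaranteeing $(2-\varepsilon)\kappa$ on all instances is NP-hard. Finally, an exact cap above $\sqrt{\lambda/2}/s$ makes the ℓ₀-regularized least squares problem solvable in polynomial time, and no smaller constant has this property unless NP = RP.**

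***Index Terms*—sparse optimization, capped-ℓ₁ penalty, exact relaxation, lower bound property, hardness of approximation.**

## I. Introduction

Feature selection is often modeled by charging a fixed price for each nonzero coefficient. We study the model

$$\min_{x\in\mathcal X}\ f(x):=l(x)+\lambda\|x\|_0,\qquad \mathcal X=[-1,1]^n,\tag{1}$$

where $\lambda>0$ and $l(x)=\|Ax-b\|_\rho^\rho$. The case $\rho=1$ is least absolute deviation regression, and $\rho=2$ is least squares. For a *cap* $\nu\in(0,1]$, the capped-$\ell_1$ relaxation of (1) is

$$\min_{x\in\mathcal X}\ f_\nu(x):=l(x)+\lambda p_\nu(x),\qquad p_\nu(x)=\sum_i\min\{|x_i|/\nu,1\}.\tag{2}$$

Li, Qin and Bian [1] designed a neural network for (2), allowing general convex losses and boxes. They rely on a theorem of Bian and Chen [2]: if $L_l$ is a Lipschitz constant of $l$ and $\nu<\min\{1,\lambda/L_l\}$, then (1) and (2) have the same global minimizers, and their nonzero entries have magnitude at least $\nu$. A larger cap with this property would exclude more local minimizers of (1) and reduce the gain $\lambda/\nu$ in the network. After their Proposition 2.2, the authors of [1] ask for other sufficient conditions.

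One-dimensional examples show that $\lambda/L_l$ is the best bound depending only on $\lambda$ and $L_l$. The remaining question is how much can be gained by inspecting all the data.

Exactness for small caps was also studied in [3], [4], and for least squares Soubies, Blanc-Féraud and Aubert [5] gave a bound in terms of column norms. Zhang and Zhang [6] analyzed global minimizers of concave penalties under assumptions on the design and the noise. On the negative side, sparse regression and its concave relaxations are NP-hard to solve [7], [8]. This does not settle the choice of the cap, because some exact cap is always easy to compute. The closest hardness results concern the conditions for exact $\ell_1$ recovery [9] and the validity of big-M constants in bilevel programming [10]. We know of no earlier hardness result or optimal approximation ratio for the largest exact cap.

This paper makes three contributions.

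First, for both losses it is NP-hard to tell whether the largest exact cap is essentially the known bound or almost the radius of the box. These values can differ by an exponential factor.

Second, for least squares with full column rank, the best polynomial-time approximation ratio of the form $C\kappa$ has $C=2$, unless P = NP. The algorithm attaining it gives a sufficient condition of the kind requested in [1].

Third, for the same class, we find the sharp size of cap at which exactness makes (1) tractable, assuming NP ≠ RP. This resembles the threshold for perturbation-resilient clustering in [11], whose lower bound also starts from problems with a unique solution.

All lower bounds come from one linear system. It combines low-degree extensions [12], the coordinate-by-coordinate argument of the sum-check protocol [13], and lifting in the style of Sherali and Adams [14]. Part (iii) of Proposition 3.1 is a gap for norm maximization over polytopes, of a kind known from probabilistically checkable proofs [15]. Part (iv) is a fractional analogue of the stability of strong proofs [16]. We prove both directly. The upper bounds use the known device of absorbing the concavity of the minimax concave penalty in the curvature of the loss [17], [18].

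Section II contains preliminaries, and Section III gives the construction. Section IV states the main results, Section V works out two examples, and Section VI concludes. The remaining proofs are in Section VII.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector and $t_+=\max\{t,0\}$. We write $\mathbb E_z$ for a uniform average over $z$. A *formula* is a Boolean formula in conjunctive normal form with at most three literals per clause.

## II. Preliminary Results

### A. Definitions and properties

An *instance* consists of rational $A\ne0$, $b$ and $\lambda$. Put

$$c=\max_j\|Ae_j\|_\rho.$$

For $\rho=2$, put $s=\min_{\|d\|=1}\|Ad\|$, and put $\kappa=c/s\ge1$ when $s>0$.

*Definition 2.1:* A cap is *exact* if (1) and (2) have the same optimal value and the same global minimizers. The supremum of the exact caps is denoted by $\nu^*$.

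*Proposition 2.1:* A cap $\nu$ is exact if and only if no global minimizer of (2) has an entry with $0<|x_i|<\nu$. Every cap smaller than an exact cap is exact.

Both statements follow from two observations. We have $f_\nu\le f_{\nu'}\le f$ for $\nu'\le\nu$, and $f_\nu(x)=f(x)$ precisely when $x$ has no such entry.

*Definition 2.2:* A *verifiable condition* is a polynomial-time algorithm that reads an instance, a rational cap and a certificate, and accepts only if the cap is exact. The lengths of the cap and the certificate are bounded by a fixed polynomial in the length of the instance. A cap is *accepted* if it is accepted with some certificate.

The certificate may be hard to find. For example, it may contain a global minimizer of (1).

Besides the NP-completeness of satisfiability, we use two results from complexity theory.

- If a polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, then NP = RP [19].
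- A rational convex quadratic program with linear constraints can be solved exactly in polynomial time [20].

### B. Known exact caps

Define

$$\nu_0=\begin{cases}\min\{1,\lambda/c\}&\text{if }\rho=1,\\[2pt] \frac12\min\{1,\sqrt\lambda/c\}&\text{if }\rho=2.\end{cases}\tag{3}$$

The first value is the coordinatewise form of the bound in [2]. The second is the bound of [5], adjusted for the box.

*Proposition 2.2:* Every cap $\nu<\nu_0$ is exact. For $\rho=2$, so is $\nu_0$.

*Proof:* Suppose that a global minimizer of (2) has $0<x_i<\nu$. The negative case is symmetric.

If $\rho=1$, setting $x_i$ to zero changes $f_\nu$ by at most $(c-\lambda/\nu)x_i<0$.

If $\rho=2$, stationarity gives $\partial_il(x)=-\lambda/\nu$. Put $d=\nu-x_i$. Increasing $x_i$ by $2d$ is feasible and changes $f_\nu$ by at most $d(4c^2d-\lambda/\nu)<0$. Both cases contradict minimality. ∎

## III. Proposed Construction

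To control (2), we must control points at which coordinates have moved only part of the way to zero. We build a linear system in which many coordinates can make a large move only by following a satisfying assignment.

### A. Local tests

Let $\Phi$ be a formula with $N$ variables and clauses in total, in which every variable occurs. Adding variables fixed by unit clauses preserves the number of satisfying assignments, so we may assume that $N$ is large.

Let $h$ be the least integer with $h^h\ge N$, and choose a prime $q\in[100h^2,200h^2]$. Put $Z=\mathbb F_q^h$. Since $h\log h=O(\log N)$, we have $|Z|=q^h=N^{O(1)}$. Add fixed variables until there are $h^h$ variables, and identify them with the points of the grid $\{0,\dots,h-1\}^h\subset Z$.

A *test* is a set $T\subset Z$ with a list $\Sigma_T$ of allowed functions $T\to\mathbb F_q$. There are two kinds.

- Each axis-parallel line is a test. It allows the $q^h$ polynomials of degree less than $h$.
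- The variables of each clause form a test. It allows the $0$–$1$ assignments that satisfy the clause.

A *solution* is a function $g:Z\to\mathbb F_q$ whose restriction to every test is allowed. By interpolation in one coordinate at a time, each function on the grid has a unique extension passing all line tests. Hence solutions correspond bijectively to satisfying assignments.

*Lemma 3.1:* Let $u_z$ be probability vectors on $\mathbb F_q$ and $u_T$ probability vectors on $\Sigma_T$. Suppose that, whenever $z\in T$, the marginal of $u_T$ at $z$ is within $\ell_1$ distance $\zeta=1/(400h)$ of $u_z$. If $\mathbb E_z\|u_z\|^2>0.9$, then some solution $g$ satisfies $u_z(g(z))\ge0.88$ for every $z\in Z$.

### B. The linear system

Fix $\gamma\in(0,1)$ and put $k=\lceil20/\gamma\rceil$. A *word* $\sigma$ is a sequence of at most $k$ letters $(z,a)\in Z\times\mathbb F_q$. Introduce a variable $y_\sigma$ for each word, and a variable $y_{\sigma,T,g}$ for each $|\sigma|<k$, each test $T$ and each $g\in\Sigma_T$. Impose

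$$\sum_a y_{\sigma(z,a)}=y_\sigma\qquad(|\sigma|<k,\ z\in Z),\tag{4}$$

$$\sum_{g\in\Sigma_T:\,g(z)=a}y_{\sigma,T,g}=y_{\sigma(z,a)}\qquad(|\sigma|<k,\ z\in T,\ a\in\mathbb F_q),\tag{5}$$

$$y_\sigma=y_{\sigma'}\quad\text{if }\sigma'\text{ is a rearrangement of }\sigma,\tag{6}$$

$$y_\sigma=0\quad\text{if }\sigma\text{ gives two different values to one point.}\tag{7}$$

Write these equations as $Ey=0$. The entries of $E$ lie in $\{0,\pm1\}$. Let $R$ be the number of rows plus the number of columns plus two. For fixed $\gamma$, we have $R=N^{O(1)}$, and $E$ can be computed in polynomial time.

Words of length $k$ are called *leaves*, and they form the set $\mathcal L$. Put

$$w=y_\emptyset,\qquad B=|Z|^k,\qquad \eta=R^{-3}.$$

Below, $o(1)$ tends to zero as $N\to\infty$ with the accuracy parameters fixed, uniformly in all other data.

*Proposition 3.1:* For sufficiently large $N$, the following statements hold.

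(i) If $y\ge0$, every entry of $y$ is at most $w+(k+1)\|Ey\|_\infty$.

(ii) Each solution $g$ gives a $0$–$1$ vector with $Ey=0$ and $w=1$. Its leaves of value one are the $B$ leaves whose letters all agree with $g$.

(iii) Suppose that $\Phi$ is unsatisfiable. If $y\ge0$, $\|Ey\|_\infty\le\eta$ and $w\le1+\eta$, then

$$\sum_{\sigma\in\mathcal L}y_\sigma^2\le\gamma B.$$

(iv) Suppose that there is exactly one solution, and let $\mathcal L^*$ be the set of leaves agreeing with it. If $y\ge0$, $\|Ey\|_\infty\le\eta$ and $|w-1|\le\eta$, then

$$\sum_{\sigma\in\mathcal L\setminus\mathcal L^*}y_\sigma^2\le\gamma\sum_{\sigma\in\mathcal L^*}|1-y_\sigma|+o(1).$$

### C. Regression instances

Fix a rational $\delta\in(0,1/10]$, and take $\gamma=\delta^5/4$ and $\lambda=1$. For a small $\theta>0$, define regression coordinates by

$$x_i=1-y_i\quad(i\in\mathcal L),\qquad x_i=1-\theta y_i\quad(i\notin\mathcal L).\tag{8}$$

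The box constraint implies $y\ge0$.

*Instance I.* Take $\theta=1/R$. Add a variable $w'$, with a coordinate given by the second formula in (8), and add one further coordinate $x_0$. Let $\bar x$ be the point with $y=0$, $w'=1$ and $x_0=0$. For an integer $G\ge R^8$, set

$$\begin{aligned}l(x)={}&R^{4\rho}\big(\|Ey\|_\rho^\rho+|w+w'-1|^\rho\big)+B|\delta w|^\rho\\&+|Gx_0-(1-\delta)w|^\rho+(\rho-1)(1-\delta)^2\|x-\bar x\|^2.\end{aligned}\tag{9}$$

This has the form $\|Ax-b\|_\rho^\rho$, with the term $B|\delta w|^\rho$ represented by $B$ equal rows.

*Instance II.* Take $\rho=2$ and $\theta=R^{-6}$. Choose a rational $\alpha>0$ with $1-2\delta\le2\alpha^2\le1-\delta$, and set

$$l(x)=R^8\big(\|Ey\|^2+(w-1)^2\big)+\alpha^2\|x-\mathbf 1\|^2.\tag{10}$$

## IV. Complexity Analysis of Exactness

We always have $\nu_0\le\nu^*\le1$. The first theorem shows that the two ends of this interval are hard to distinguish.

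*Theorem 4.1:* Fix $\varepsilon\in(0,1)$ and $\rho\in\{1,2\}$. From a formula $\Phi$, one can construct in polynomial time an instance with $\lambda=1$ and the following properties.

(i) If $\Phi$ is unsatisfiable, the cap $1-\varepsilon$ is exact.

(ii) If $\Phi$ is satisfiable, no global minimizer of (1) is even a local minimizer of (2). This holds for every cap $\nu>\nu_0$ when $\rho=1$, and for every cap $\nu>(1+\varepsilon)\nu_0$ when $\rho=2$.

(iii) If $\rho=1$, the loss has a Euclidean Lipschitz constant $L_l\le(1+\varepsilon)c$. If $\rho=2$, then $s\ge1-\varepsilon$.

One may also require either that $\nu_0\le2^{-n}$, or that all numerators and denominators in the data are bounded by a polynomial in $n$.

By (ii), the hardness persists if exactness is weakened to the existence of one common global minimizer. By (iii), it applies for $\rho=1$ to the bound $\lambda/L_l$ as stated in [1].

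*Corollary 4.1:* Fix $\varepsilon\in(0,1)$.

(i) Assume NP ≠ coNP. For each $\rho$ and each verifiable condition, there are infinitely many instances with $\nu^*\ge1-\varepsilon$ and $\nu_0\le2^{-n}$ on which every accepted cap is at most $\nu_0$ if $\rho=1$, and at most $(1+\varepsilon)\nu_0$ if $\rho=2$.

(ii) Assume P ≠ NP. No polynomial-time algorithm returns an exact cap of size at least $\nu^*/((2-\varepsilon)\kappa)$ on all instances with $\rho=2$ and $s>0$.

Next suppose that a large exact cap is supplied with the instance. Problem (1) can still be hard.

*Theorem 4.2:* Fix $\varepsilon\in(0,1)$ and let $\rho=2$. Unless NP = RP, no polynomial-time algorithm finds a global minimizer of (1) for every instance supplied with a rational exact cap $\nu$ satisfying

$$2s^2\nu^2\ge(1-\varepsilon)\lambda.$$

The following theorem matches both lower bounds for least squares. An algorithm may represent a cap by its square.

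*Theorem 4.3:* Let $\rho=2$ and $s>0$.

(i) If a given rational cap $\nu$ is exact and $2s^2\nu^2>\lambda$, then (1) has a unique global minimizer, which can be computed in polynomial time.

(ii) There is a polynomial-time algorithm that always returns an exact cap $\hat\nu\ge\nu^*/(2\kappa)$. If $\nu^*>\sqrt\lambda/s$, its output satisfies $\hat\nu\ge\nu^*/2$.

Thus least squares has two different sharp thresholds. An exact cap above $\sqrt{\lambda/2}/s$ suffices to find the global minimizer. An exact cap above $\sqrt\lambda/s$ suffices to certify a constant fraction of $\nu^*$. Just below the second threshold, Theorem 4.1 shows that one may be unable to certify any cap appreciably larger than $\nu_0$.

*Remark 4.1:* Theorem 4.1 does not depend on unequal column norms. All columns can be given $\ell_\rho$ norm $(1+o(1))c$. The threshold in (ii) then becomes $(1+\varepsilon)\nu_0$ for both losses, and the assertion about $L_l$ is dropped.

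*Remark 4.2:* Parts (i) and (ii) of Theorem 4.1 also hold for any penalty $\tilde p$ with $p_{1-\varepsilon}\le\tilde p\le\|\cdot\|_0$ whose Lipschitz constant in each coordinate is less than $1/((1+\varepsilon)\nu_0)$. This covers SCAD and the minimax concave penalty in that parameter range.

## V. Illustrative Examples

*Example 5.1:* Take $l(x)=|x_1+x_2-1|$ and $\lambda=0.9$, as in [1, Example 5.1]. Here $\lambda/L_l\approx0.64$ and $\nu_0=0.9$. For $\nu<1$ and $t=\|x\|_1$, we have

$$f_\nu(x)\ge(1-t)_++0.9\min\{t/\nu,1\}\ge0.9.$$

Equality requires $l(x)=0$ and $p_\nu(x)=1$, so it holds only at $(1,0)$ and $(0,1)$. Hence $\nu^*=1$, and the known bounds are conservative even in this small problem.

*Example 5.2:* Take $n=1$, $\lambda=1$ and $l(x)=|Gx-\beta|^\rho$, with $G\ge1$ and $0\le\beta<1$. The minimizer of (1) is zero. The function $f_\nu$ is convex on $[-\nu,\nu]$ and at least one outside this interval. Comparing slopes at zero gives

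$$\nu^*=\begin{cases}1&\text{if }\beta=0,\\ \min\{1,1/(\rho G\beta^{\rho-1})\}&\text{if }\beta>0.\end{cases}$$

The coordinate $x_0$ plays this role in (9). At a global minimizer of (1), the rest of the instance makes $\beta$ zero if the formula is unsatisfiable, and close to one otherwise.

## VI. Conclusions

For box-constrained regression, the known bounds on the cap are optimal in the worst case among verifiable conditions, unless NP = coNP. For least squares with full column rank, the ratio $2\kappa$ and the two thresholds $\sqrt{\lambda/2}/s$ and $\sqrt\lambda/s$ have optimal constants under the stated complexity assumptions. The hard instances use the box, and we do not bound their value of $\kappa$ by a constant. The best ratio for a fixed $\kappa$ and the unconstrained case are not settled here.

## VII. Appendix

### A. Proof of Lemma 3.1

Put $C_z=\|u_z\|^2$ and $C_T=\|u_T\|^2$. Each is the probability that two independent samples coincide. Changing a probability vector by $\zeta$ in $\ell_1$ changes its squared norm by at most $2\zeta$.

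Let $T$ be a line. Equal polynomials agree at every point, while distinct allowed polynomials agree at fewer than $h$ of the $q$ points. Therefore, for every $z\in T$,

$$C_T\le C_z+2\zeta,\qquad \mathbb E_{z'\in T}C_{z'}\le C_T+h/q+2\zeta.\tag{11}$$

It follows that $\mathbb E_{z'\in T}C_{z'}\le C_z+0.02/h$.

Start from any $z$ and replace its $h$ coordinates, one at a time, by independent uniform values. Applying the last inequality at each step gives

$$\mathbb E_{z'\in Z}C_{z'}\le C_z+0.02.$$

Thus $C_z\ge0.88$ for every $z$. By (11), $C_T\ge0.86$ for every line.

The largest entry of a probability vector is at least its squared norm. Hence each $z$ has a value $g(z)$ with $u_z(g(z))\ge0.88$, and each line $T$ has an allowed polynomial $g_T$ of probability at least $0.86$. For $z\in T$, we have $u_z(g_T(z))\ge0.86-\zeta>0.12$, which forces $g_T(z)=g(z)$. So $g$ passes all line tests.

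For a clause test $T$, a sample from $u_T$ differs from $g|_T$ with probability at most $3(0.12+\zeta)<1$. Hence $g|_T$ is allowed, and $g$ is a solution. ∎

### B. Proof of Proposition 3.1

Statement (i) follows from nonnegativity, by using (5) at most once and (4) at most $k$ times.

For (ii), let $y_\sigma$ indicate that all letters of $\sigma$ agree with $g$. Put $y_{\sigma,T,g'}=y_\sigma$ if $g'=g|_T$, and put it equal to zero otherwise. Then (4)–(7) hold.

Now assume the hypotheses of (iii) or (iv). By (i), all entries of $y$ are at most $1+o(1)$. Constants in $O(\cdot)$ may depend on $k$. Call a word *true* if some solution agrees with all its letters, and *false* otherwise. We claim that every false word with $|\sigma|<k$ satisfies

$$\mathbb E_z\sum_a y_{\sigma(z,a)}^2\le0.9\,y_\sigma^2+O(\eta).\tag{12}$$

If $y_\sigma<\sqrt\eta$, the left side is at most $(y_\sigma+\eta)^2\le4\eta$.

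Otherwise, each vector $(y_{\sigma(z,a)})_a$ has sum at least $\sqrt\eta/2$. By (5), it differs by at most $q\eta$ in $\ell_1$ from the corresponding marginal of $(y_{\sigma,T,g})_g$. All these vectors are therefore nonzero. Normalize them to probability vectors $u_z$ and $u_T$. Their marginal discrepancies are at most

$$\frac{2q\eta}{\sqrt\eta/2}=4q\sqrt\eta\le\zeta,$$

where we used $R\ge q^2$.

If $(z,a)$ is a letter of $\sigma$ and $a'\ne a$, then (7) gives $u_z(a')\le2\sqrt\eta$. A solution supplied by Lemma 3.1 would thus agree with $\sigma$. Since $\sigma$ is false, $\mathbb E_z\|u_z\|^2\le0.9$. The left side of (12) is then at most $0.9(y_\sigma+\eta)^2$, which proves the claim.

Define

$$Q_j=|Z|^{-j}\sum_{\substack{|\sigma|=j\\ \sigma\text{ false}}}y_\sigma^2.$$

For $j\ge1$, let $D_j$ be $|Z|^{-j}$ times the sum of $y_\sigma$ over false words of length $j$ whose first $j-1$ letters form a true word. By (12),

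$$Q_j\le0.9\,Q_{j-1}+2D_j+O(q^k\eta).\tag{13}$$

(iii) Every word is false, including the empty word. Hence $D_j=0$ and $Q_0=w^2\le2$. Since $k\,0.9^k<4$, we obtain

$$Q_k\le2\cdot0.9^k+o(1)\le8/k+o(1)<\gamma/2.$$

Multiplying by $B$ proves (iii).

(iv) Let $g$ be the unique solution. Now $Q_0=0$. The words counted in $D_{j+1}$ are exactly the words $(z,g(z))\sigma$ with $\sigma$ counted in $D_j$. By (6) and (4),

$$y_{(z,g(z))\sigma}\le y_{\sigma(z,g(z))}+\eta\le y_\sigma+2\eta.$$

There are fewer than $q|Z|^j$ such words $\sigma$, so $D_{j+1}\le D_j+2q\eta$.

The sequence $D_j-2jq\eta$ is thus nonincreasing, while $0.9^{k-j}$ is increasing in $j$. Iterating (13) and applying Chebyshev's sum inequality gives

$$Q_k\le2\sum_{j=1}^k0.9^{k-j}D_j+O(q^k\eta)\le\frac{20}{k}\sum_{j=1}^kD_j+O(q^k\eta).\tag{14}$$

Let $S_j$ be the average of $y_\sigma$ over the $|Z|^j$ true words of length $j$. Equation (4) gives $D_j=S_{j-1}-S_j+O(\eta)$. Consequently,

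$$\sum_{j=1}^kD_j=1-S_k+O(\eta)\le\frac1B\sum_{\sigma\in\mathcal L^*}|1-y_\sigma|+O(\eta).$$

Insert this in (14) and multiply by $B$. Since $Bq^k=|\mathcal L|\le R$, the total error is $O(R\eta)=o(1)$. ∎

### C. Proof of Theorem 4.1

Use Instance I with $\delta\le\varepsilon/10$. We first record two facts.

If $x\in\mathcal X$ and $l(x)\le n$, then $n\le R$ and (9) give

$$\|Ey\|_\infty\le\eta,\qquad |w+w'-1|\le\eta.\tag{15}$$

In that case $w,w'\le1+\eta$. By Proposition 3.1(i), every coordinate other than $x_0$ and the leaves is then at least $1-2/R>1-\delta$.

Also, for $\nu=1-\delta$ and $t\ge0$,

$$1-\min\{|1-t|/\nu,1\}\le\frac{(t-\delta)_+}{\nu}\le\frac{t^2}{2\delta}.\tag{16}$$

(i) Let $\Phi$ be unsatisfiable, put $\nu=1-\delta$, and let $x$ minimize (2). Since $l(\bar x)=0$ and $f_\nu(\bar x)=n-1$, the bounds (15) hold at $x$. Therefore,

$$0\ge f_\nu(x)-f_\nu(\bar x)\ge l(x)-\frac1\nu\sum_{i\in\mathcal L}(y_i-\delta)_+.\tag{17}$$

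Suppose that some leaf has $y_i>\delta$. Proposition 3.1(i) gives $w\ge\delta/2$, so $l(x)\ge B\delta^4/4$. By (16) and Proposition 3.1(iii), the subtracted term in (17) is at most $\gamma B/(2\delta)=B\delta^4/8$. This contradicts (17).

Hence the subtracted term vanishes, and $l(x)=0$. It follows that $Ey=0$, $w=0$, $w'=1$ and $x_0=0$. Proposition 3.1(i) now gives $x=\bar x$. By Proposition 2.1, the caps $1-\delta$ and $1-\varepsilon$ are exact.

(ii) Let $\Phi$ be satisfiable. Take $y$ from Proposition 3.1(ii), with $w'=0$ and $x_0=0$. The resulting point has $n-1-B$ nonzero entries, and its loss is at most

$$B\big(\delta^\rho+(\rho-1)(1-\delta)^2\big)+2.$$

The coefficient of $B$ is less than one for both values of $\rho$. Thus $\min_{\mathcal X}f<n-1$ for large $N$.

Let $x$ be any global minimizer of (1). It satisfies (15) and has a zero coordinate other than $x_0$. That coordinate must be a leaf, with $y_i=1$. Proposition 3.1(i) and (15) imply $w=1+o(1)$.

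We must have $x_0=0$. Otherwise, setting it to zero would save one unit of penalty and increase the loss by at most $((1-\delta)w)^\rho<1$.

For any cap $\nu$, the right derivative of $f_\nu$ at $x$ in the coordinate $x_0$ is therefore

$$\frac1\nu-\rho G\big((1-\delta)w\big)^{\rho-1}.\tag{18}$$

Every column other than that of $x_0$ has $\ell_1$ norm at most $2R^6$. If $\rho=1$, it follows that $c=G$, and (18) is negative for $\nu>1/G=\nu_0$. If $\rho=2$, then $G\le c\le G+1$, and (18) is negative for

$$\nu>\frac1{2G(1-\delta)w}=\frac{1+o(1)}{1-\delta}\,\nu_0.$$

The right side is less than $(1+\varepsilon)\nu_0$ for large $N$.

(iii) For $\rho=1$, the loss has Euclidean Lipschitz constant at most $\sum_{i,j}|A_{ij}|\le G+2R^7\le(1+\varepsilon)c$. For $\rho=2$, the last term of (9) gives $s\ge1-\delta$.

Finally, $G=R^8$ gives polynomially bounded data, and $G=2^nR^8$ gives $\nu_0\le2^{-n}$. ∎

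*Proof of Remark 4.1:* Give each variable $y_i$ and $w'$ a twin, and add to the system the equations equating twins. Count twins of leaves as leaves, replace $B$ by $2B$, and enlarge $R$ accordingly. Proposition 3.1(i) holds for $y$ and its twins with $k+2$ in place of $k+1$, and parts (ii) and (iii) remain valid.

Now add $|G(x_i-x_i')|^\rho$ to (9) for each pair of twins. These terms are nonnegative, vanish at both comparison points used above, and do not involve $x_0$. The argument up to (18) is therefore unchanged, and every column has norm $(1+o(1))G$. ∎

*Proof of Remark 4.2:* Part (i) follows from $f_{1-\varepsilon}\le l+\tilde p\le f$. For part (ii), replace $1/\nu$ in (18) by the Lipschitz constant of $\tilde p$ in $x_0$. ∎

### D. Proof of Corollary 4.1

(i) Suppose that a verifiable condition has only finitely many such instances. Apply Theorem 4.1 with $\nu_0\le2^{-n}$. For every sufficiently large unsatisfiable formula, some cap above the stated bound is accepted. For a satisfiable formula, no such cap is exact. The cap and its certificate therefore certify unsatisfiability, which gives NP = coNP.

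(ii) Choose a rational $\varepsilon'\in(0,1)$ with $2(1-\varepsilon')^2/(2-\varepsilon)>1+\varepsilon'$, and apply Theorem 4.1 with $\varepsilon'$. If $\Phi$ is unsatisfiable, the proposed algorithm returns

$$\hat\nu\ge\frac{(1-\varepsilon')s}{(2-\varepsilon)c}\ge\frac{2(1-\varepsilon')^2}{2-\varepsilon}\,\nu_0>(1+\varepsilon')\nu_0.$$

If $\Phi$ is satisfiable, every exact cap is at most $(1+\varepsilon')\nu_0$. The output thus decides satisfiability. ∎

### E. Proof of Theorem 4.2

Let $\Phi$ have exactly one satisfying assignment. Use Instance II with $\delta\le\varepsilon/10$ and $\nu=1-\delta$. Since $s\ge\alpha$,

$$2s^2\nu^2\ge(1-2\delta)(1-\delta)^2\ge1-\varepsilon.$$

Let $\hat x$ be the point given by Proposition 3.1(ii), and let $x$ be any global minimizer of (2). Put $r=(Ey,w-1)$, evaluated at $x$. Since $l(x)\le f_\nu(\hat x)\le R$, we have $\|r\|_\infty\le\eta$. By Proposition 3.1(i), all coordinates of $x$ outside $\mathcal L$ exceed $\nu$.

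For $t\in[0,2]$, define $\chi(t)=\alpha^2t^2+\min\{|1-t|/\nu,1\}$. The inequality $f_\nu(x)\le f_\nu(\hat x)$ implies

$$\sum_{i\in\mathcal L^*}\big(\chi(y_i)-\chi(1)\big)+\sum_{i\in\mathcal L\setminus\mathcal L^*}\big(\chi(y_i)-\chi(0)\big)+R^8\|r\|^2\le R\theta^2.\tag{19}$$

By convexity of $t^2$ and by (16),

$$\chi(t)-\chi(1)\ge(1-2\alpha^2)|1-t|\ge\delta|1-t|,\qquad \chi(t)-\chi(0)\ge-\frac{t^2}{2\delta}.$$

Put $\Delta=\sum_{i\in\mathcal L^*}|1-y_i|$. Proposition 3.1(iv) and (19) give

$$\Big(\delta-\frac{\gamma}{2\delta}\Big)\Delta\le o(1).$$

Thus $\Delta=o(1)$. A second application of Proposition 3.1(iv) shows that $y_i=o(1)$ for every $i\in\mathcal L\setminus\mathcal L^*$. In particular, these leaves have $x_i>\nu$.

It remains to show that the coordinates in $\mathcal L^*$ are exactly zero. Since $\chi(t)\ge\chi(0)$ for $0\le t\le\delta$, every term on the left of (19) is nonnegative. Hence $\|r\|\le R^{-4}\sqrt R\,\theta$. Each column of $E$ has norm at most $\sqrt R$, so for $i\in\mathcal L^*$,

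$$|\partial_il(x)|\le2\alpha^2y_i+2R^8\sqrt R\,\|r\|\le1-\delta+o(1)+2R^5\theta<\frac1\nu.$$

We also have $|x_i|\le\Delta<\nu$. If $x_i$ were nonzero, stationarity would require $|\partial_il(x)|=1/\nu$. Therefore $x_i=0$.

Every global minimizer of (2) thus has zero set $\mathcal L^*$, and its other entries exceed $\nu$. The cap is exact by Proposition 2.1. The zero set of any global minimizer of (1) then reveals the satisfying assignment, so a polynomial-time algorithm would imply NP = RP by [19]. ∎

### F. Proof of Theorem 4.3

If $\nu$ is exact, every global minimizer $x$ of (1) satisfies

$$\begin{cases}|x_i|\ge\nu\ \text{ and }\ \partial_il(x)(t-x_i)\ge0\ \text{ for all }t\in[-1,1],&\text{if }x_i\ne0,\\ |\partial_il(x)|\le\lambda/\nu,&\text{if }x_i=0.\end{cases}\tag{20}$$

The first line follows from Proposition 2.1 and optimality in (1). The second follows from optimality in (2).

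(i) For any $\nu>0$ with $2s^2\nu^2>\lambda$, the function

$$F_\nu(x)=l(x)-\frac{\lambda}{2\nu^2}\|x\|^2+\sum_i\Big(\frac\lambda\nu|x_i|+\frac{\lambda}{2\nu^2}(|x_i|-\nu)_+^2\Big)$$

is strongly convex. The difference $F_\nu-l$ is separable. Each of its terms has one-sided slopes $\pm\lambda/\nu$ at zero and has derivative zero for $|x_i|\ge\nu$. Thus (20) implies that $x$ is the unique minimizer of $F_\nu$ on $\mathcal X$.

After adding variables that bound $|x_i|$ and $(|x_i|-\nu)_+$ from above, this minimization is a convex quadratic program. It can be solved in polynomial time by [20].

(ii) Let $\nu_1$ be the largest integer power of $4/3$ with $s^2\nu_1^2\le\lambda$. Its exponent is polynomially bounded, and it can be found by testing matrices $t^2A^TA-\lambda I$ for positive definiteness. Since $(4/3)^2<2$, we have $2s^2\nu_1^2>\lambda$.

Compute the minimizer $\tilde x$ of $F_{\nu_1}$ on $\mathcal X$, and put

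$$\tilde\nu=\min\Big\{1,\ \min_{\tilde x_i\ne0}|\tilde x_i|,\ \min_{\tilde x_i=0}\frac{\lambda}{|\partial_il(\tilde x)|}\Big\}.$$

Empty minima and fractions with zero denominator are read as $+\infty$. The algorithm returns $\tilde\nu/2$ if $s^2\tilde\nu^2>\lambda$, and returns $\nu_0$ otherwise.

*Case 1: $s^2\tilde\nu^2>\lambda$.* Then $\tilde\nu>\nu_1$, so the terms of $F_{\nu_1}-l$ are locally constant at the nonzero entries of $\tilde x$. Let $x\in\mathcal X$, $d=x-\tilde x$ and $t_i=|x_i|/\tilde\nu$. Optimality of $\tilde x$ gives $\partial_il(\tilde x)d_i\ge0$ whenever $\tilde x_i\ne0$. Strong convexity of $l$ gives

$$f_{\tilde\nu/2}(x)-f_{\tilde\nu/2}(\tilde x)\ge\sum_i\Big(\partial_il(\tilde x)d_i+s^2d_i^2+\lambda\min\{2t_i,1\}-\lambda\,1_{\{\tilde x_i\ne0\}}\Big).$$

A term with $d_i=0$ vanishes. Every other term is positive:

- If $\tilde x_i\ne0$ and $t_i\ge1/2$, it is at least $s^2d_i^2>0$.
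- If $\tilde x_i\ne0$ and $t_i<1/2$, then $|d_i|\ge\tilde\nu(1-t_i)$, and the term exceeds $\lambda((1-t_i)^2+2t_i-1)\ge0$.
- If $\tilde x_i=0$, it exceeds $\lambda(-t_i+t_i^2+\min\{2t_i,1\})>0$.

Hence $\tilde x$ is the unique minimizer of $f_{\tilde\nu/2}$. By Proposition 2.1, the returned cap is exact and $\tilde x$ minimizes (1). Applying (20) to an arbitrary exact cap gives $\nu^*\le\tilde\nu$. The output is therefore at least $\nu^*/2$.

*Case 2: $s^2\tilde\nu^2\le\lambda$.* Suppose that some cap $\nu>\sqrt\lambda/s$ were exact. Then $\nu_1$ would be exact, and part (i) would show that $\tilde x$ minimizes (1). By (20), $\tilde\nu\ge\nu$, which is a contradiction. Thus

$$\nu^*\le\min\{1,\sqrt\lambda/s\}\le2\kappa\nu_0.$$

The output $\nu_0$ is exact by Proposition 2.2. This also shows that $\nu^*>\sqrt\lambda/s$ forces Case 1. ∎
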